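# The multi-terminal vertex separator problem in $H$-free graphs: Complexity, Compact Formulations and Total Dual Integrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V\cup T,E)$ be a graph with weights on $V$ and a set $T$ of terminals, which cannot be deleted. The multi-terminal vertex separator problem, also known as node multiway cut, asks for a minimum weight subset of $V$ whose deletion disconnects the terminals from each other. We classify this problem and its polytope in every class defined by one forbidden induced subgraph $H$. If $H$ is an induced subgraph of $P_6$, $P_4+P_2$ or $3P_2$, then the problem is polynomial for any number of terminals, and the polytope has an extended formulation of polynomial size. For every other $H$, already with three terminals, the problem is NP-hard and no such formulation exists. We also show that the trivial, terminal path, star tree, clique star, terminal cycle and terminal tree inequalities describe the polytope in all $H$-free graphs if and only if $H$ is an induced subgraph of $P_5$, $P_4+P_1$ or $2P_2+P_1$. In that case the system is totally dual integral.

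*Keywords:* vertex separator problem, multiway cut, forbidden induced subgraph, extended formulation, total dual integrality

## 1. Introduction

Separating two vertices of a graph is a minimum cut problem, with an efficient algorithm, a compact linear formulation and a min-max relation. Separating three vertices is NP-hard. Much work has therefore gone into finding classes of graphs in which the good properties of minimum cuts survive. This paper locates the boundary for the classes defined by one forbidden induced subgraph.

### The multi-terminal vertex separator problem

Let $G=(V\cup T,E)$ be a simple graph with terminal set $T=\{t_1,\dots,t_k\}$. A *separator* is a set $S\subseteq V$ that intersects every path between two terminals. Given nonnegative weights on $V$, the *multi-terminal vertex separator problem* (MTVSP) is to find a separator of minimum weight. We denote by $P(G,T)$ the convex hull of the incidence vectors of the separators.

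### Literature review

Cornaz, Magnouche, Mahjoub and Martin [3] study several families of inequalities for $P(G,T)$. Jost and Naves [9] characterize the instances in which the terminal path inequalities are totally dual integral (TDI). These include all graphs without asteroidal triples. Magnouche, Mahjoub and Martin [12] give TDI descriptions for star trees and clique stars, and compose polytopes along one-node cutsets. They ask for which graphs the terminal path, star tree, clique star, terminal cycle and terminal tree inequalities suffice. That question is our starting point.

The problem is polynomial in chordal graphs with unit weights [6], and in graphs given with a decomposition of bounded mim-width [2], which covers $P_4$-free graphs. It is NP-hard in graphs of stability number three [16] and, through the edge version [4], in line graphs. Johnson et al. [8] prove hardness in planar subcubic graphs. They deduce complete classifications for forbidden topological minors and for finitely many forbidden subgraphs. To our knowledge, no classification was known for a forbidden induced subgraph.

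### Contributions

A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$. We write $P_r$ for the path on $r$ vertices and $+$ for disjoint union.

**Theorem 1** *Let $H$ be a fixed graph.*

1. *If $H$ is an induced subgraph of $P_6$, $P_4+P_2$ or $3P_2$, then the MTVSP is polynomial in $H$-free graphs, for arbitrary weights and any number of terminals. Moreover, an extended formulation of $P(G,T)$ can be constructed in polynomial time.*
2. *Otherwise, the MTVSP is NP-hard in $H$-free graphs, even with three terminals and unit weights. Moreover, for infinitely many $H$-free instances with three terminals, every extended formulation of $P(G,T)$ has size $2^{\Omega(|V|^{1/4})}$.*

**Theorem 2** *The trivial, terminal path, star tree, clique star, terminal cycle and terminal tree inequalities describe $P(G,T)$ for all $H$-free instances if and only if $H$ is an induced subgraph of $P_5$, $P_4+P_1$ or $2P_2+P_1$. In that case the trivial, terminal path and clique star inequalities already form a TDI description.*

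The main new step is the $P_6$-free case of Theorem 1. The results above do not cover this class: it contains non-chordal graphs, and it contains the split graphs, which may have asteroidal triples and have unbounded mim-width [14]. The NP-hardness statements are essentially known, and we give constructions that also yield the polyhedral bounds. Theorem 2 answers the question of [12] for the classes of $H$-free graphs, though not for individual graphs.

### Organization of the paper

Section 2 gives the TDI descriptions. Section 3 develops a composition procedure for $P_6$-free graphs, and Section 4 treats the two other polynomial classes. Section 5 contains the negative results and completes the proofs of both theorems.

### Notations and definitions

For a vertex set $U$, we write $G[U]$ for the induced subgraph, $N(U)$ for the set of vertices outside $U$ with a neighbor in $U$, and $\chi^U$ for the incidence vector. Components are identified with their vertex sets. Let $A_i=N(t_i)$ and $A=\bigcup_i A_i$. As in [12], we make two hypotheses.

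1. No two terminals are adjacent, since otherwise there is no separator.
2. The sets $A_i$ are pairwise disjoint. A common neighbor of two terminals lies in every separator, so its variable can be fixed to one and the vertex deleted. This preserves $H$-freeness.

The *trivial inequalities* are $0\le x(v)\le 1$ for $v\in V$. The other families of [3, 12] are as follows.

- A tree $R$ of $G$ whose terminals are exactly its $q\ge2$ leaves gives the *terminal tree inequality* $\sum_{v\in V\cap R}(d_R(v)-1)x(v)\ge q-1$. The *terminal path* and *star tree* inequalities are the cases where $R$ is a path or a subdivided star.
- A clique of $q\ge2$ nonterminal vertices, joined by disjoint paths to $q$ terminals, gives the *clique star inequality* $x(W)\ge q-1$, where $W$ is the set of nonterminal vertices used.
- A cycle $C$ of nonterminal vertices, joined by disjoint edges to $q$ terminals, gives the *terminal cycle inequality* $x(C)\ge\lceil q/2\rceil$.

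An *extended formulation* of a polytope is a linear system whose solution set projects onto it. Its size is its number of inequalities. Passing to a face or a projection does not increase the minimum size.

If $k\le1$, then $P(G,T)$ is the unit cube. If $k=2$, Menger's theorem shows that the trivial and terminal path inequalities form a TDI description. Hence $P(G,T)$ is then the projection of
$$0\le x\le 1,\quad \pi(t_1)=0,\quad \pi(t_2)=1,\quad \pi(v)\le\pi(u)+x(v)\ \text{ for all adjacent } u,v, \tag{1}$$
where $x$ is read as zero on terminals.

An instance is *$r$-short* if every induced path whose ends are terminals has at most $r$ vertices. Such a path may pass through other terminals. Every $P_{r+1}$-free instance is $r$-short.

## 2. Total dual integrality

**Theorem 2.1** *If $(G,T)$ is $4$-short, then the trivial, terminal path and clique star inequalities form a TDI description of $P(G,T)$.*

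**Proof** Let $F$ be the graph on $A$ formed by the edges of $G$ between different sets $A_i$. As the instance is $4$-short, the separators are the subsets of $V$ that cover all edges of $F$.

The ends of an induced path $abc$ of $F$ lie in the same set $A_i$. Otherwise, adding the terminals adjacent to $a$ and $c$ gives an induced path on five vertices. Hence $F$ has no induced odd cycle of length at least five, and no induced triangle with a pendant edge. By Olariu's theorem [15], the latter property implies that every component of $F$ is triangle-free or complete multipartite. The triangle-free components are bipartite, so $F$ is perfect.

Supersets of separators are separators, so negative weights are handled by the dual variables of $x(v)\le1$. Let $w\in\mathbb Z_+^V$, and let $\alpha$ be the maximum weight of a stable set of $F$. Since $F$ is perfect, there is a family of at most $\alpha$ nonempty cliques covering every $v\in A$ exactly $w(v)$ times [11]. Each clique $K$ with $|K|\ge2$, together with its adjacent terminals, gives the clique star inequality $x(K)\ge|K|-1$. These right-hand sides add up to at least $w(A)-\alpha$, the minimum weight of a separator. We thus have an integer optimal dual solution.

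The system is therefore TDI and defines an integral polytope. Its integer points are the incidence vectors of the separators. ■

**Corollary 2.2** *The same conclusion holds if $G$ is $P_5$-free, $(P_4+P_1)$-free or $(2P_2+P_1)$-free.*

**Proof** We may assume that $k\ge3$. We show that the instance is $4$-short, which is clear if $G$ is $P_5$-free.

Suppose that $G$ is $(2P_2+P_1)$-free, and let $a\in A_i$, $b\in A_j$ with $i\ne j$. The edges $t_ia$, $t_jb$ and a third terminal show that $a$ and $b$ are adjacent. So every induced path between terminals has four vertices.

Suppose that $G$ is $(P_4+P_1)$-free. A shortest path among all paths between terminals would have at least four vertices and contain no neighbor of a third terminal. So there is no such path. ■

## 3. Composition of polyhedra in $P_6$-free graphs

Throughout this section $(G,T)$ is $5$-short. We construct a polynomial family of subgraphs such that every separator can be assembled, within this family, from two-terminal separators.

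Describing subproblems by a few vertices of an unknown solution is an idea used for stable sets in $P_5$-free and $P_6$-free graphs [10, 7]. Comparing neighborhoods in two components, as in Lemma 3.1.3, is also in the spirit of [7]. No result of these papers is needed.

### 3.1. Structural properties

Fix an inclusion-wise minimal separator $S$. Let $C_i$ be the component of $G-S$ containing $t_i$, and let $X_i=A_i\setminus S\subseteq C_i$. For $s\in S$, put
$$I(s)=\{i: s\text{ has a neighbor in }C_i\},\qquad J(s)=\{i\in I(s): s\notin A_i\}.$$
The minimality of $S$ and Hypothesis 2 give
$$|I(s)|\ge2,\qquad |I(s)\setminus J(s)|\le1. \tag{2}$$
In particular, $J(s)\neq\emptyset$. We call $s$ *wide* if $|J(s)|\ge2$, and *large* if $|J(s)|\ge4$. Two vertices $s,s'\in S$ *meet* if $I(s)\cap I(s')\ne\emptyset$. We write $s\preceq s'$ if $J(s)\subseteq I(s')$. This relation need not be transitive.

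To contradict $5$-shortness, it suffices to find an induced subgraph in which two terminals are connected, but only by paths on at least six vertices.

**Lemma 3.1.1**

*(a) Let $s,s'\in S$ be adjacent, or have neighbors in a common component of $G-S$. Then $s\preceq s'$ or $s'\preceq s$. In particular, they meet.*

*(b) A wide vertex $s$ has a neighbor in $X_i$ for every $i\in J(s)$.*

**Proof** (a) Suppose that $i\in J(s)\setminus I(s')$ and $j\in J(s')\setminus I(s)$. Let $C$ be empty if $s,s'$ are adjacent, and the common component otherwise. Then $C\ne C_i,C_j$, and $C_i\cup\{s\}\cup C\cup\{s'\}\cup C_j$ induces a connected graph. Every path from $t_i$ to $t_j$ in it contains $s$, $s'$ and at least two vertices of each of $C_i$ and $C_j$, a contradiction.

(b) Take $j\in J(s)\setminus\{i\}$. A shortest path from $t_i$ to $t_j$ in $G[C_i\cup\{s\}\cup C_j]$ has at least two vertices on each side of $s$. It therefore has exactly two. ■

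By (a), any two vertices that meet are comparable under $\preceq$.

**Lemma 3.1.2** *Let $W$ induce a connected graph, and let $s\in S\cap W$ maximize $|J(s)|$. Then every wide vertex of $W$ meets $s$. Moreover, the union of the sets $J(v)$ over the wide vertices $v\in W$ has at most $|J(s)|+2$ elements.*

**Proof** We may assume that $s$ is wide. If $v\in S\cap W$ meets $s$, then
$$|I(v)\setminus I(s)|\le1. \tag{3}$$
This follows from (2) if $v\preceq s$, and from $|I(v)|\le|J(s)|+1$ if $s\preceq v$.

Suppose that a wide vertex $v\in W$ does not meet $s$. Applying Lemma 3.1.1(a) along a path of $G[W]$ gives a sequence $s=v_0,v_1,\dots,v_p=v$ in $S\cap W$ whose consecutive members meet. Choose a shortest such sequence. Then $p\ge2$, and nonconsecutive members do not meet. In particular, no member is $\preceq$ both its predecessor and its successor.

If $v_1\preceq v_2$, then $s\preceq v_1$. As $J(v_1)$ is disjoint from $I(s)$, we get $J(s)\subseteq I(v_1)\setminus J(v_1)$, contrary to (2). So $v_2\preceq v_1$, and by induction $v_{q+1}\preceq v_q$ for all $q\ge1$.

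If $p=2$, then $J(v)\subseteq I(v_1)\setminus I(s)$, contrary to (3). If $p\ge3$, then $J(v_{p-1})\subseteq I(v_{p-2})$ is disjoint from $I(v)$. Thus $J(v)\subseteq I(v_{p-1})\setminus J(v_{p-1})$, contrary to (2). This proves the first statement.

Now let $v\in W$ be wide with $m\in J(v)\setminus I(s)$. Then $s\preceq v$, so $I(v)=J(s)\cup\{m\}$. Two such vertices with different indices $m$ would meet and be incomparable. Hence the union has at most one element outside $I(s)$. ■

For $i\ne j$, let
$$B_{ij}=\{s\in S:\ i,j\in J(s),\ |I(s)|\ge3\}.$$

**Lemma 3.1.3** *If $B_{ij}\ne\emptyset$, then some vertex $y_{ij}\in X_i\cup X_j$ is adjacent to all of $B_{ij}$.*

**Proof** For $s\in B_{ij}$, the sets $N_i(s)=N(s)\cap X_i$ and $N_j(s)=N(s)\cap X_j$ are nonempty by Lemma 3.1.1(b).

**Claim 1** *For all $s,s'\in B_{ij}$, we have $N_i(s)\subseteq N_i(s')$ or $N_j(s')\subseteq N_j(s)$.*

*Proof of Claim 1.* Suppose that $a\in N_i(s)\setminus N_i(s')$ and $a'\in N_j(s')\setminus N_j(s)$. If $s$ and $s'$ are adjacent, then $t_i,a,s,s',a',t_j$ is an induced path. So they are not adjacent. Take $l\in I(s')\setminus\{i,j\}$.

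If $l\in I(s)$, consider $\{t_i,a,s\}\cup C_l\cup\{s',a',t_j\}$ and the terminals $t_i,t_j$. If $l\notin I(s)$, consider $\{t_i,a,s\}\cup C_j\cup\{s'\}\cup C_l$ and the terminals $t_i,t_l$. In both induced subgraphs the two terminals are connected, but only by paths on at least six vertices. ◊

Choose $s_0\in B_{ij}$ minimizing $|N_i(s_0)|+|N_j(s_0)|$. Suppose that $N_i(s_0)\not\subseteq N_i(s)$ for some $s\in B_{ij}$. Claim 1 gives $N_j(s)\subseteq N_j(s_0)$. If this inclusion were strict, Claim 1 would also give $N_i(s)\subseteq N_i(s_0)$, contradicting the choice of $s_0$. Thus $N_j(s)=N_j(s_0)$.

Symmetrically, $N_j(s_0)\not\subseteq N_j(s')$ implies $N_i(s')=N_i(s_0)$. If both $s$ and $s'$ existed, the pair $(s',s)$ would violate Claim 1. So one of the sets $N_i(s_0)$, $N_j(s_0)$ consists of vertices adjacent to all of $B_{ij}$. ■

### 3.2. Decomposition of the separators

For $Y\subseteq A$ and $v\in V$, let $d_Y(v)$ be the number of indices $i$ such that $v\notin A_i$ and $v$ has a neighbor in $Y\cap A_i$. Put
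$$D(Y)=\{v\in V:d_Y(v)\ge2\},\qquad D^+(Y)=D(Y)\cup\{v\in A:d_Y(v)\ge1\}.$$
These sets are defined without reference to $S$. We use two observations.

(O1) If $Y\cap S=\emptyset$, then $D^+(Y)\subseteq S$, because each of its vertices $v$ has neighbors in two components $C_i$. Every index counted by $d_Y(v)$ then belongs to $J(v)$.

(O2) If $J(v)$ contains distinct indices $i,j,l$, and $Y$ contains $y_{ij},y_{il},y_{jl}$, then $v\in D(Y)$. Indeed, $v$ is adjacent to these vertices, and no single one of $X_i,X_j,X_l$ contains them all.

A *piece* is a component of $G-D(Y)$ for some $Y\subseteq A$ with $|Y|\le6$. A piece $U$ is *regular* for $S$ if $N(U)\subseteq S$, and $u\preceq v$ for every large $u\in U$ and every $v\in N(U)$. The components of $G$ are regular pieces.

The next lemma shows that six vertices suffice to describe the subproblem at every depth of the decomposition.

**Lemma 3.2.1** *Let $U$ be a regular piece containing a large vertex. There is a set $Y\subseteq A$ with $|Y|\le6$ such that $N(U)\subseteq D(Y)\subseteq S$, the set $D(Y)$ intersects $U$, and every component of $G[U]-D(Y)$ is a regular piece.*

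**Proof** Choose a large vertex $s\in U$ minimizing $|J(s)|$, and a set $Q$ of four indices in $J(s)$. Let $Y$ consist of the vertices $y_{ij}$ for the six pairs in $Q$. By (O1), we have $D(Y)\subseteq S$ and
$$|J(v)\cap J(s)|\ge2\quad\text{for all }v\in D(Y). \tag{4}$$

**Claim 1** *The set $D(Y)$ contains $N(U)$ and every large vertex of $U$ that meets $s$.*

*Proof of Claim 1.* Let $v$ be such a vertex. If $s\preceq v$, then $J(v)$ misses at most one element of $J(s)$, by (2). Otherwise, regularity implies that $v$ is a large vertex of $U$, and $v\preceq s$. Then $J(v)\subseteq I(s)$ and $|J(v)|\ge|J(s)|\ge|I(s)|-1$, which gives the same conclusion. So $J(v)$ contains three indices of $Q$, and (O2) applies. ◊

In particular, $s\in D(Y)$. Let $U'$ be a component of $G[U]-D(Y)$. Since $N(U)\subseteq D(Y)$, it is a component of $G-D(Y)$. Thus it is a piece with $N(U')\subseteq D(Y)\subseteq S$.

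To prove regularity, we may assume that $U'$ contains a large vertex. Let $v\in N(U')$. By Claim 1, no large $u\in U'$ meets $s$. By (4), the set $J(v)$ therefore has two elements outside $I(u)$. Consequently, if $v$ meets $u$, then
$$u\preceq v\quad\text{and}\quad |J(v)|\ge|I(v)|-1>|J(u)|. \tag{5}$$

Apply Lemma 3.1.2 to $U'\cup\{v\}$. If a vertex $u\in U'$ maximized $|J|$ in this set, it would be large and would meet the wide vertex $v$, contrary to (5). So $v$ is the maximizer, and it meets every large $u\in U'$. By (5), $U'$ is regular. ■

It remains to treat pieces without large vertices. If $D\subseteq S$ and $U$ is a component of $G-D$, then $G[U]$ is $5$-short and $S\cap U$ is a minimal separator of it. The sets $I(s)$ and $J(s)$, for $s\in S\cap U$, are unchanged. We may therefore argue inside $G[U]$.

Let $A_l^*$ be the set of second vertices of the induced paths from $t_l$ to other terminals. It is easy to compute: $a\in A_l$ belongs to $A_l^*$ if and only if $a$ can reach another terminal after deleting $t_l$ and $A_l\setminus\{a\}$. We consider three types of sets, and count the empty set as being of every type.

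- *Type 1:* $D^+(Y)$, where $Y\subseteq A$ and $|Y|\le10$.
- *Type 2:* $A_i\cap N(v)$, for an index $i$ and a vertex $v$.
- *Type 3:* $\bigcup_{l\ne i,j}A_l^*$, for two indices $i,j$.

**Lemma 3.2.2** *Suppose that $G$ is connected and $S$ has no large vertex. Then some set $D\subseteq S$ of type 1 contains every $s\in S$ with $|I(s)|\ge3$.*

**Proof** By Lemma 3.1.2, the sets $J(v)$ of the wide vertices involve at most five indices. So at most ten sets $B_{ij}$ are nonempty. Let $Y$ consist of their vertices $y_{ij}$. By (O1), $D^+(Y)\subseteq S$.

Let $|I(s)|\ge3$. If $|J(s)|\ge3$, then $s\in D(Y)$ by (O2). Otherwise $s\in A$ and $J(s)=\{i,j\}$ for some $i,j$. As $s$ is adjacent to $y_{ij}$, it belongs to $D^+(Y)$. ■

Suppose now that $|I(s)|=2$ for all $s\in S$. We say that $s$ *realizes* the arc $(i,j)$ if $I(s)=\{i,j\}$ and $j\in J(s)$. Let $\Delta$ be the digraph of the realized arcs, on the indices of the terminals.

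**Lemma 3.2.3** *Suppose that $G$ is connected and $|I(s)|=2$ for all $s\in S$.*

*(a) If $\Delta$ is a directed triangle, then some set $D\subseteq S$ of type 2 contains all the vertices realizing one of its arcs.*

*(b) Otherwise, there is a set $D\subseteq S$ of type 3 such that every component of $G-D$ has at most two terminals.*

**Proof** We may assume that $k\ge3$. By Lemma 3.1.1(a), the underlying graph of $\Delta$ is connected. Every outdegree is at most one, since vertices realizing $(i,j)$ and $(i,l)$ with $j\ne l$ would meet and be incomparable.

**Claim 1** *If $s$ realizes $(i,j)$ and $s'$ realizes $(j,l)$ with $l\ne i$, then $s\in A_i$ and $ss'\in E$.*

*Proof of Claim 1.* If $s\notin A_i$, then $s$ also realizes $(j,i)$, and $j$ has outdegree two. If $ss'\notin E$, consider $C_i\cup\{s\}\cup C_j\cup\{s'\}\cup C_l$. Every path from $t_i$ to $t_l$ in this set uses $t_i$, $s$, a vertex of $C_j$, $s'$ and two vertices of $C_l$, a contradiction. ◊

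**Claim 2** *The digraph $\Delta$ has no directed path on four vertices. It also has no two directed paths $(l,i,j)$ and $(l',i',j)$ whose only common vertex is $j$.*

*Proof of Claim 2.* We use Claim 1 and the fact that vertices of $S$ which do not meet are nonadjacent.

Let $s,s',s''$ realize the arcs of a path $(i,j,l,m)$. In $\{t_i,s,s',s''\}\cup C_m$, every path from $t_i$ to $t_m$ uses $t_i,s,s',s''$ and two vertices of $C_m$.

Next, let $s,s'$ realize the arcs of $(l,i,j)$, and let $u,u'$ realize those of $(l',i',j)$. In $\{t_l,s,s',u',u,t_{l'}\}\cup C_j$, every path from $t_l$ to $t_{l'}$ uses the six listed vertices.

Both sets induce connected graphs, so both give contradictions. ◊

For (a), let the triangle be $(1,2,3)$, and let $s'$ realize $(2,3)$. By Claim 1, $A_1\cap N(s')$ contains all vertices realizing $(1,2)$. It is contained in $S$ because $s'$ has no neighbor in $C_1$.

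For (b), all vertices of $\Delta$ lead to a single sink or a single directed cycle. By Claim 2, a cycle has length two or three, and a cycle of length three would be all of $\Delta$. If there is a cycle of length two, only its two vertices have entering arcs. If there is a sink, at most one other vertex has an entering arc, again by Claim 2.

We can thus choose $i,j$ such that no $l\ne i,j$ has an entering arc. For such an $l$ we have $N(C_l)\subseteq A_l\cap S$. An induced path from $t_l$ to another terminal intersects $N(C_l)$, and only its second vertex lies in $A_l$. Hence $A_l^*\subseteq S$. Deleting $A_l^*$ disconnects $t_l$ from all other terminals, which proves (b). ■

### 3.3. Composition of polyhedra

We now define a family of subproblems that depends only on $(G,T)$. Let $\mathcal U_0$ be the family of pieces. For $r=1,2,3$, let $\mathcal U_r$ consist of the components of $G[U]-D$, where $U\in\mathcal U_{r-1}$ and $D$ is a set of type $r$ in the instance $G[U]$. These families are nested. Put $\mathcal U=\mathcal U_3$.

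A set $U\in\mathcal U$ is a *leaf* if it contains at most two terminals. A *move* is a pair $(U,D)$, where $U$ is not a leaf and $D\ne\emptyset$, of one of the following kinds:

- $U$ is a piece and $D=D(Y)\cap U$, where $|Y|\le6$ and $N(U)\subseteq D(Y)$;
- $U\in\mathcal U_{r-1}$ and $D$ is of type $r$ in $G[U]$, for some $r\in\{1,2,3\}$.

The *children* of the move are the components of $G[U]-D$. They belong to $\mathcal U$ and are smaller than $U$. With $n=|V\cup T|$, there are $O(n^7)$ pieces and $|\mathcal U|=O(n^{24})$. The sets and moves can be listed in polynomial time.

We say that $Z\subseteq U\cap V$ is *generated at $U$* in two cases. Either $U$ is a leaf and $Z$ is a separator of $G[U]$, or there is a move $(U,D)$ with $D\subseteq Z$ such that $Z\cap U'$ is generated at $U'$ for every child $U'$.

**Proposition 3.3.1** *A set $S\subseteq V$ is a separator if and only if $S\cap U$ is generated at $U$ for every component $U$ of $G$.*

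**Proof** By induction on $|U|$, the sets generated at $U$ are separators of $G[U]$, and their supersets in $U\cap V$ are also generated. It therefore suffices to take a minimal separator $S$ and prove that $S\cap U$ is generated at every regular piece $U$.

We use induction on $|U|$. Leaves need no argument. If $U$ contains a large vertex, apply Lemma 3.2.1 and the induction hypothesis. Otherwise, proceed in three rounds.

1. Delete the set given by Lemma 3.2.2. All remaining vertices of $S$ have $|I(s)|=2$.
2. In each resulting component whose digraph is a directed triangle, delete the set given by Lemma 3.2.3(a). No directed triangle remains.
3. In each resulting component, delete the set given by Lemma 3.2.3(b).

All deleted sets lie in $S$. The components after round $r$ belong to $\mathcal U_r$, and those after the last round are leaves. Omitting empty deletions and stopping at leaves gives the required moves. ■

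We now compose the polytopes of the leaves, following the methods of Balas [1] and of Martin, Rardin and Campbell [13]. Write $P(U)=P(G[U],T\cap U)$, with vectors extended by zero to $V$. Let $\varepsilon(U)$ be one if $U$ is a component of $G$, and zero otherwise. Consider the system
$$
\begin{aligned}
\mu(U)&=\varepsilon(U)+\sum_{(W,D)\text{ with child }U}\lambda(W,D) &&\text{for } U\in\mathcal U,\\
\mu(U)&=\sum_{D}\lambda(U,D) &&\text{for } U\text{ not a leaf},\\
z^U&\in\mu(U)P(U) &&\text{for } U\text{ a leaf},\\
x&=\sum_{(U,D)}\lambda(U,D)\chi^D+\sum_{U\text{ leaf}}z^U, &&\lambda\ge0,
\end{aligned}\tag{6}
$$
where $\lambda$ is indexed by the moves. The third line is linear: multiply the constants of (1), or of the unit cube, by $\mu(U)$. Thus (6) has polynomial size.

**Theorem 3.3.1** *If $(G,T)$ is $5$-short, then (6) is an extended formulation of $P(G,T)$.*

**Proof** Let $S$ be a separator, generated as in Proposition 3.3.1. The children of a move are disjoint proper subsets of its set, so no member of $\mathcal U$ is used twice. Set $\lambda=1$ and $\mu=1$ on the moves and sets used, $z^U=\chi^{S\cap U}$ on the leaves used, and all other $\lambda,\mu,z$ to zero. This gives a solution with $x=\chi^S$.

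Conversely, take a solution of (6). For each $U$ with $\mu(U)>0$, define $p^U$ by induction on $|U|$. For a leaf, let $p^U=z^U/\mu(U)$. Otherwise, let
$$p^U=\sum_{D:\,\lambda(U,D)>0}\frac{\lambda(U,D)}{\mu(U)}\Big(\chi^D+\sum_{U'\text{ child of }(U,D)}p^{U'}\Big).$$
The union of $D$ with separators of the children is a separator of $G[U]$. Hence $p^U\in P(U)$. Multiplying by $\mu(U)$ and summing gives
$$\sum_U\mu(U)p^U=x+\sum_U\big(\mu(U)-\varepsilon(U)\big)p^U.$$
So $x$ is the sum of the points $p^U$ over the components of $G$, and $x\in P(G,T)$. ■

### 3.4. Algorithmic aspect

**Corollary 3.4.1** *In $5$-short instances, the MTVSP can be solved in polynomial time.*

**Proof** For a leaf $U$, compute the minimum weight $f(U)$ of a separator by a minimum cut. For the other sets, in order of increasing size, compute
$$f(U)=\min_{(U,D)}\Big(w(D)+\sum_{U'\text{ child of }(U,D)}f(U')\Big),$$
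where $w$ is the weight function and an empty minimum is $+\infty$. By Proposition 3.3.1, the optimum is the sum of $f$ over the components of $G$. An optimal separator is obtained by tracing back the minimizers. ■

## 4. $P(G,T)$ in $3P_2$-free and $(P_4+P_2)$-free graphs

**Theorem 4.1** *If $G$ is $3P_2$-free or $(P_4+P_2)$-free, then the MTVSP can be solved, and an extended formulation of $P(G,T)$ constructed, in polynomial time.*

**Proof** Assume that $k\ge3$. We cover the vertices of $P(G,T)$ by polynomially many faces, each of which is a cube or is described by a two-terminal problem. One can then optimize over each face. By Balas' theorem [1], the convex hull of their union has a formulation whose size is linear in the total size of their formulations.

Suppose that $G$ is $3P_2$-free. For a separator $S$, at most two components of $G-S$ contain an edge. So there are indices $i,j$ such that $S$ contains $D_{ij}=\bigcup_{l\ne i,j}A_l$. The separators containing $D_{ij}$ are exactly the unions of $D_{ij}$ with a set separating $t_i$ from $t_j$ in $G-D_{ij}$.

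Suppose that $G$ is $(P_4+P_2)$-free. The separators containing $A$ form a cube. Every other separator avoids some $y\in A_i$. We claim that a set $S\subseteq V\setminus\{y\}$ is a separator as soon as it separates $t_i$ from $T\setminus\{t_i\}$. Otherwise, $G-S$ has an induced path between two other terminals. This path has at least four vertices and lies in a different component from the edge $t_iy$, which gives an induced $P_4+P_2$.

The face $x(y)=0$ is therefore a face of the two-terminal polytope obtained by identifying all terminals other than $t_i$. ■

## 5. The remaining classes

### 5.1. Three constructions

Write $VC(F)$ for the vertex cover polytope of a graph $F$, and $\tau(F)$ for the minimum size of a vertex cover.

Let $F_0$ be a graph with arbitrarily oriented edges. Obtain $F$ by replacing each edge $e=(u,v)$ by a path $u,a_e,b_e,v$. Then $\tau(F)=\tau(F_0)+|E(F_0)|$ [17]. The face of $VC(F)$ given by $x(a_e)+x(b_e)=1$ for all $e$ projects onto $VC(F_0)$. The sets $F_1=V(F_0)$, $F_2=\{a_e\}$ and $F_3=\{b_e\}$ form a proper coloring of $F$.

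We construct three instances, each with three terminals.

**The graph $G_1$.** Add $t_1,t_2,t_3$ to $F$ and make each $F_i\cup\{t_i\}$ a clique. This graph is $4P_1$-free, and its separators are the vertex covers of $F$. The construction applies to any properly $3$-colored graph.

**The graph $G_2$.** Fix an integer $h\geq1$. In $F$, join a new terminal $t_i$ to every vertex of $F_i$, and then subdivide every edge $h$ times. There is no cycle of length at most $h$. A subset of $V(F)$ is a separator if and only if it is a vertex cover of $F$. So setting the variables of the subdividing vertices to zero gives a face equal to $VC(F)$. In any separator, a subdividing vertex can be replaced by a nonterminal end of its edge. Hence the minimum size of a separator is $\tau(F)$.

**The graph $G_3$.** Let $M$ have vertices $m_1,m_2,m_3$, two vertices $v^+,v^-$ for each $v\in V(F_0)$, and a vertex $c_e$ for each edge $e$ of $F_0$. It has three kinds of edges.

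- The *inner* edges are $v^+v^-$, named $v$, and for $e=(u,v)$ the edges $u^+c_e$ and $c_ev^-$, named $a_e$ and $b_e$.
- The *outer* edges join each $v^+$ to $m_1,m_2$, each $v^-$ to $m_1,m_3$, and each $c_e$ to $m_2,m_3$.
- A pendant edge $t_i$ is attached to each $m_i$.

Let $G_3$ be the line graph of $M$, with terminals $t_1,t_2,t_3$. It is $K_{1,3}$-free. Its separators are the sets of inner and outer edges that disconnect $m_1,m_2,m_3$ from each other.

**Lemma 5.1.1** *A face of $P(G_3,T)$ projects onto $VC(F)$. Moreover, computing $\tau(F)$ reduces to the MTVSP with three terminals and unit weights in $K_{1,3}$-free graphs.*

**Proof** Every separator contains at least one of the two outer edges at each vertex $v^+$, $v^-$ or $c_e$. Consider the face where it contains exactly one. The other edge leads to some $m_i$ and gives the vertex the label $i$. We obtain a separator exactly when every undeleted inner edge joins equal labels.

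The ends of an inner edge of $F_i$ have only the label $i$ in common. So a set of inner edges can be left undeleted if and only if no two of different colors share an end. This means that the set is stable in $F$, and proves the first statement.

Replace every outer edge by $|V(F)|+1$ parallel edges. The line graph remains $K_{1,3}$-free. A minimum separator takes all or none of each parallel class. It takes exactly one class from each pair, since a class costs more than all inner edges together. Its inner edges therefore form a minimum vertex cover of $F$. ■

**Proof of Theorem 1** Part 1 follows from Theorem 3.3.1, Corollary 3.4.1 and Theorem 4.1.

The induced subgraphs of $P_6$, $P_4+P_2$ and $3P_2$ are exactly the disjoint unions of paths with stability number at most three. In part 2, the graph $H$ therefore contains an induced $4P_1$, a cycle, or an induced $K_{1,3}$. Use $G_1$, $G_2$ with $h=|V(H)|$, or $G_3$, respectively. NP-hardness follows from that of vertex cover.

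In each case, a face of $P(G,T)$ projects onto $VC(F_0)$. Fiorini et al. [5] construct $N$-vertex graphs whose stable set polytopes, and hence vertex cover polytopes, require extended formulations of size $2^{\Omega(\sqrt N)}$. Taking these as $F_0$ gives $|V|=O(N^2)$, and the bound follows. ■

An induced path of $G_1$ has at most two vertices in each of the three cliques. Thus $G_1$ is $6$-short, and the hypothesis of Section 3 cannot be weakened to $6$-shortness.

### 5.2. Limits of the known inequalities

**Lemma 5.2.1** *Let $k=3$ and $\emptyset\neq W\subseteq V$. Suppose that $W\setminus\{v\}$ is a separator for every $v\in W$, and that among any three vertices of $W$ there are two, $u$ and $v$, such that $W\setminus\{u,v\}$ is a separator. Then $\frac12\chi^W$ satisfies all inequalities listed in Theorem 2.*

**Proof** Each nontrivial inequality is valid and has the form $ax\ge b$, with $a\in\mathbb Z_+^V$ and $b\in\{1,2\}$. Let $v\in W$ have the largest coefficient. Then $a(v)\ge1$ and $a(W)\ge b+a(v)$. This gives $a(W)\ge2b$ unless $b=2$ and $a(v)=1$. In that case at least three vertices of $W$ have coefficient one, and the second assumption gives $a(W)\ge4$. ■

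**Proof of Theorem 2** Sufficiency is Corollary 2.2.

For necessity, consider the disjoint unions of paths with stability number at most three. Those that are not induced subgraphs of $P_5$, $P_4+P_1$ or $2P_2+P_1$ are $3P_2$, $P_3+P_2$, $P_4+P_2$ and $P_6$. The last three contain an induced $P_3+P_2$. It is therefore enough to give an $H$-free counterexample in the following three cases.

*Case 1: $H$ contains an induced $4P_1$, a cycle, or an induced $K_{1,3}$.* Take $F_0=K_3$, so that $F$ is a cycle of length nine, and use the corresponding graph of Section 5.1. Let $W=V(F)$ for $G_1$ and $G_2$, and $W=V$ for $G_3$.

The pairs $u,v$ for which $W\setminus\{u,v\}$ is not a separator are the edges of $F$ in the first two graphs, and form a matching in the third. So Lemma 5.2.1 applies. The point $\frac12\chi^W$ satisfies the equations of the face that projects onto $VC(F)$, but its projection violates $x(V(F))\ge5$. It is therefore not in $P(G,T)$.

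*Case 2: $H=3P_2$.* Apply the construction of $G_1$ to a properly $3$-colored cycle of length five. An induced $3P_2$ would have one edge in each of the three cliques, and would give a stable set of size three in this cycle. So the graph is $3P_2$-free. The point $\frac12\chi^V$ satisfies the inequalities by Lemma 5.2.1, and violates the valid inequality $x(V)\ge3$.

*Case 3: $H$ contains an induced $P_3+P_2$.* Take a cycle $a_1a_2a_3a_4$ and attach a pendant terminal to each $a_i$. Add a vertex $r$ adjacent to $a_1,a_3$ and a vertex $r'$ adjacent to $a_2,a_4$. Deleting the ends of any edge together with their neighbors leaves at most one edge. So this graph is $(P_3+P_2)$-free.

Its minimal separators are the four triples of vertices $a_i$ and the sets $\{a_2,a_4,r\}$ and $\{a_1,a_3,r'\}$. Their six incidence vectors are linearly independent. Hence $x(V)\ge3$ defines a facet of the full-dimensional polytope $P(G,T)$, and a positive multiple of it must occur in every description.

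The listed inequalities have integer coefficients and right-hand sides at most three, so this multiple would be $x(V)\ge3$ itself. But a terminal cycle has right-hand side at most two here, a tree with four leaves has a coefficient at least two, and a clique star with four terminals needs a $K_4$. None of them gives this inequality. ■

## 6. Conclusion

We have determined the graphs $H$ for which the separator polytopes of $H$-free graphs have extended formulations of polynomial size. Unless P = NP, these are also exactly the graphs $H$ for which the MTVSP is polynomial in $H$-free graphs. The boundary is the same for three terminals as for arbitrarily many. We have also determined the smaller range in which the inequalities named in [12] suffice, and shown that they are then TDI.

Several questions remain. The polynomials of Section 3 have large degree, and it would be useful to reduce it. An explicit description of $P(G,T)$ in the original variables for $P_6$-free graphs must use further inequalities, by Theorem 2. Finally, our polynomial results do not cover the variant in which terminals may be deleted. That variant contains vertex cover, so a polynomial algorithm for it in $P_6$-free graphs would extend the theorem of [7].

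## References

[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[2] B. Bergougnoux, C. Papadopoulos, and J. A. Telle. Node multiway cut and subset feedback vertex set on graphs of bounded mim-width. *Algorithmica*, 84:1385–1417, 2022.

[3] D. Cornaz, Y. Magnouche, A. R. Mahjoub, and S. Martin. The multi-terminal vertex separator problem: Polyhedral analysis and branch-and-cut. *Discrete Applied Mathematics*, 256:11–37, 2019.

[4] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

[5] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[6] E. Galby, D. Marx, P. Schepper, R. Sharma, and P. Tale. Domination and cut problems on chordal graphs with bounded leafage. arXiv:2208.02850, 2022.

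[7] A. Grzesik, T. Klimošová, M. Pilipczuk, and M. Pilipczuk. Polynomial-time algorithm for maximum weight independent set on $P_6$-free graphs. *ACM Transactions on Algorithms*, 18(1), 2022.

[8] M. Johnson, B. Martin, S. Pandey, D. Paulusma, S. Smith, and E. J. van Leeuwen. Edge multiway cut and node multiway cut are hard for planar subcubic graphs. In *Proceedings of SWAT*, 2024.

[9] V. Jost and G. Naves. The graphs with the max-Mader-flow-min-multiway-cut property. arXiv:1101.2061, 2011.

[10] D. Lokshtanov, M. Vatshelle, and Y. Villanger. Independent set in $P_5$-free graphs in polynomial time. In *Proceedings of SODA*, pages 570–581, 2014.

[11] L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 2:253–267, 1972.

[12] Y. Magnouche, A. R. Mahjoub, and S. Martin. The multi-terminal vertex separator problem: Total Dual Integrality and Polytope Composition. Manuscript.

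[13] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[14] S. Mengel. Lower bounds on the mim-width of some graph classes. *Discrete Applied Mathematics*, 248:28–32, 2018.

[15] S. Olariu. Paw-free graphs. *Information Processing Letters*, 28(1):53–54, 1988.

[16] C. Papadopoulos and S. Tzimas. Subset feedback vertex set on graphs of bounded independent set size. *Theoretical Computer Science*, 814:177–188, 2020.

[17] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309, 1974.
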